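# Pruning and Sampling: Tracking Black-Box Learners by Thinning Past Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Koolen and van Erven showed how to compete with a reference scheme that splits the data into subsequences and trains a separate copy of a learning expert on each. Their evolving past posteriors (EPP) algorithm needs the expert to be given as a hidden Markov model.

We remove this requirement: the expert may be any online learner that we can copy and run. The role of the number of hidden states is taken over by the *relearning factor* $K$, the largest factor in likelihood that the learner can lose by being restarted. On $T$ outcomes, a deterministic strategy with $O(K\log T)$ calls to the learner per round attains EPP's bound for the best partition. A randomised strategy with $O(KT)$ calls attains in expectation the full EPP bound, which sums over all partitions. In both cases the extra loss is an arbitrarily small constant. We also prove that the linear dependence on $K$ is necessary, determine the price of using a smaller power of $K$, and show that the summed bound requires randomisation.

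## 1 Introduction

In prediction with expert advice [4], a strategy predicts a sequence of outcomes with the help of experts, and its cumulative loss is compared to that of a reference scheme chosen in hindsight. We consider data that alternate between a few recurring sources, and experts that need training before they predict a source well.

**Freund's Problem for Learning Experts.** Freund's reference scheme partitions the rounds into cells and assigns an expert to each cell. Bousquet and Warmuth [3] compete with it by mixing past posteriors (MPP). Koolen and van Erven [11] strengthen the scheme by letting each expert learn from its own cell only. Their EPP algorithm exceeds the loss of this scheme by at most a codelength for the partition.

EPP requires an expert hidden Markov model (EHMM). For such an expert, a mixture of exponentially many differently trained copies collapses to one distribution on hidden states. Many learners have no such representation of manageable size.

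**Perceptron Example.** Suppose that a stream of labelled instances shifts $k$ times between $m$ tasks, and that a kernel perceptron makes at most $d$ mistakes on any one task. Restarting it at each shift gives the bound $(k+1)d$, whereas one perceptron per task gives $md$. We would like to approach the second bound without being told the tasks. But the perceptron's state is a point in a Hilbert space and its update is nonlinear, so EPP does not apply.

**Black-Box Learners.** We assume only that the learner can be copied, trained and asked for a prediction. Some such access is needed: as noted in [11], the predictions of an expert trained on all data do not determine its predictions on a subsequence.

The sharper bounds of Koolen, Adamskiy and Warmuth [10] and of Robinson and Herbster [14] concern a finite set of experts. They correspond to particular mixing schemes for MPP [14], and our results apply to every mixing scheme. The black-box methods of [6, 7] restart the learner, and so pay for learning in every segment. The Forget-me-not process [13] stores and reuses trained copies, but its guarantee also charges for learning in every segment.

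Herbster, Pasteris and Tse [8] give an efficient algorithm for kernel classes. Their general construction from copies of a learner enumerates all partitions. Assos, Brahmbhatt and Hazan [1] show that exploiting recurrence under exp-concave losses is conditionally hard in high dimension. To our knowledge, no earlier strategy attains the EPP bound for a general learner without exhaustive enumeration.

**Pruning or Sampling.** Suppose that restarting the learner costs at most a factor $K$ in likelihood. Then an untrained copy of weight $Kw$ is worth at least as much as a trained copy of weight $w$. Moreover, the same untrained copy can stand in for *all* light copies at once. We use this in two ways.

- *Pruning* keeps $O(K\log T)$ heavy copies and gives the remaining weight to the untrained copy. It attains the EPP bound for the best partition, with no extra loss at all for schemes such as uniform past.
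- *Sampling* keeps a random set of copies and adds weight to the untrained one. It attains the main theorem of [11], the sum over all partitions, up to any prescribed $\varepsilon>0$.

Neither strategy looks at the learner's state. In the perceptron example we obtain $O(md+k\log(2mT/k))$ mistakes from at most $1+2^d\log(2T/k)$ perceptron calls per round.

### 1.1 Overview

Section 3 reviews the EPP bound, and Section 4 defines black-box learners and their relearning factor. Section 5 presents the *thinning past posteriors* (TPP) algorithm and our main result, Theorem 2. It then recovers EPP as a special case and gives lower bounds on the number of calls. Section 6 treats other losses. The longer proofs are in the appendices.

## 2 Preliminaries

**Log Loss.** In round $t$ a strategy announces a distribution on a finite set $\mathcal X$ and then observes $x_t$. We write $z_t$ for the probability that it gave to $x_t$, and $P(x_{1:T})=\prod_t z_t$. Its cumulative loss is $-\log P(x_{1:T})$. Logarithms are natural.

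**Subsequences.** Let $a{:}b=\{a,\dots,b\}$. For sets of rounds, $H<C$ means that every element of $H$ is smaller than every element of $C$. We abbreviate $H\cup\{t\}$ to $H+t$, and write $C_{<t}$, $C_{\ge t}$ and $C_{>t}$ for the corresponding parts of $C$. The symbol $\mathbb C$ denotes a partition of $1{:}T$ into nonempty *cells*.

**Distributions.** The point mass at $H$ is $\delta_H$. For a finitely supported distribution $\lambda$ and a function $h\ge0$, we put
$$\lambda[h]=\sum_H\lambda(H)h(H),\qquad \lambda\langle h\rangle=\max_H\lambda(H)h(H).$$

## 3 Evolving Past Posteriors

An EHMM is a hidden Markov chain whose states select mixtures of base experts. When it is run on a cell $C$, the chain either pauses outside $C$ (*freezing*) or keeps moving without observations (*sleeping*). In either case, let $\mathfrak H(C)$ be the probability that it assigns to the outcomes in $C$.

EPP stores one distribution on hidden states for each past round, and predicts from a mixture of these. It conditions that mixture on the outcome, applies a transition, and stores the result. For sleeping, it also applies a transition to the older distributions.

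### 3.1 Loss Bound

**Theorem 1** ([11, Theorem 3]). *For freezing and for sleeping, and for all mixing schemes $\beta$, data and base expert predictions,*
$$P^{\rm EPP}(x_{1:T})\ \ge\ \sum_{\mathbb C}\beta(\mathbb C)\prod_{C\in\mathbb C}\mathfrak H(C).$$

Here a *mixing scheme* consists of a distribution $\beta_t$ on $0{:}t-1$ for each round $t$. For $C=\{t_1<\dots<t_n\}$ and $t_0=0$, we define
$$\beta(C)=\prod_{i=1}^n\beta_{t_i}(t_{i-1}),\qquad \beta(\mathbb C)=\prod_{C\in\mathbb C}\beta(C).$$
We call $t_{i-1}$ the *predecessor* of $t_i$. A *shift* is a round $t$ whose predecessor is not $t-1$. Keeping a single term of the sum bounds the regret to $\mathbb C$ by $-\log\beta(\mathbb C)$ [11, Corollary 2].

## 4 Black-Box Learners

### 4.1 Copies and Calls

We name a *copy* of the learner by the set $H$ of rounds that have been assigned to it. The untrained copy is $\emptyset$. In round $t$, each copy $H\subseteq 1{:}t-1$ has a prediction $p_t^H$, and a *call* returns this prediction for one $H$.

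The prediction may depend in any way on $t$, on $H$, on side information and on past outcomes, including those outside $H$. This covers freezing, sleeping, and experts that learn from all data.

For $H<C$, the likelihood that copy $H$ achieves by continuing on $C$ is
$$A(C\mid H)=\prod_{t\in C}p_t^{H\cup C_{<t}}(x_t).$$
Let $A(C)=A(C\mid\emptyset)$. The reference scheme has likelihood $A(\mathbb C)=\prod_{C\in\mathbb C}A(C)$.

### 4.2 The Relearning Factor

The learner has *relearning factor* $K\ge1$ if, for all data,
$$A(C\mid H)\le K\,A(C)\qquad\text{whenever }H<C\subseteq 1{:}T .$$
This notion is suggested by a closing remark in [11] on the cost of restarting an EHMM.

To state bounds that need no assumption on the learner, we define
$$A_K(C)=\min\ K^r\prod_{i=0}^rA(C_i),\qquad A_K(\mathbb C)=\prod_{C\in\mathbb C}A_K(C).$$
The minimum is over all $r\ge0$ and all ways to cut $C$ into nonempty pieces $C_0<\dots<C_r$. Thus an opponent may restart the learner, but must pay a factor $K$ each time.

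**Lemma 1.**

(a) *If the learner has relearning factor $K$, then $A_K(C)=A(C)$.*

(b) *Let $u_t\ge0$. If $A(C')\ge K^{-1}\prod_{t\in C'}u_t$ for all $C'\subseteq C$, then $A_K(C)\ge K^{-1}\prod_{t\in C}u_t$.*

*Proof.* For (a), every cut satisfies
$$A(C)=\prod_{i=0}^rA(C_i\mid C_0\cup\dots\cup C_{i-1})\le K^r\prod_{i=0}^rA(C_i),$$
with equality for $r=0$. For (b), every cut has value at least $K^rK^{-(r+1)}\prod_{t\in C}u_t$. ∎

**Example 4.1 (Any EHMM).** Let $Q_{\le t}$ be the set of states that the chain can occupy in its first $t$ steps, and suppose that $N=|Q_{\le T}|$ is finite. Modify the learner as follows: with probability $\varepsilon$, a copy whose first round is $t$ starts from a uniform state in $Q_{\le t}$. Then $A(C)\ge(1-\varepsilon)\mathfrak H(C)$.

In round $t=\min C$, every copy has its state in $Q_{\le t}$. Let $\phi(s)$ be the likelihood of the outcomes in $C$ from state $s$. Then $A(C\mid H)\le\max_s\phi(s)$ and $A(C)\ge(\varepsilon/N)\max_s\phi(s)$. So we may take $K=N/\varepsilon$, for freezing and for sleeping.

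**Example 4.2 (Contractive learners).** Let the state lie in a metric space of diameter $B$, and let the loss be $G$-Lipschitz in the state. Suppose that each round applies one $\rho$-Lipschitz map, with $\rho<1$, to the copies that train on it, and one nonexpansive map to the others.

Two copies that continue on $C$ are within distance $B\rho^{i-1}$ in its $i$th round. So we may take $\log K=GB/(1-\rho)$, which depends neither on $T$ nor on the dimension.

**Example 4.3 (Learners with a regret bound).** Suppose that the learner has regret at most $R$ to a class $\mathcal F$ of predictors on every subsequence. Its relearning factor may be infinite. Nevertheless, Lemma 1(b) applies with $K=e^R$ and $u_t=f_t(x_t)$, for each $f\in\mathcal F$.

## 5 Pruning & Sampling

### 5.1 An Infeasible Solution

We could run the EPP recursion on distributions over copies instead of hidden states. This extends Theorem 1 to every learner (Section 5.4), but may take $2^{t-1}$ calls in round $t$. We therefore thin the distribution before making any calls.

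### 5.2 The TPP Algorithm

> **Algorithm 1. TPP: Thinning Past Posteriors**
>
> **Input:** a learner, a mixing scheme $\beta$ and a number $K\ge1$. Sampling also takes integers $M,q\ge1$.
>
> Set $\pi_0=\delta_\emptyset$. For $t=1,2,\dots$:
>
> 1. Mix: $\lambda_t=\sum_{j<t}\beta_t(j)\pi_j$.
> 2. Thin: $\mu_t=\mathrm{Prune}(\lambda_t)$ or $\mu_t=\mathrm{Sample}(\lambda_t)$.
> 3. Call the copies in the support of $\mu_t$ and predict $\sum_H\mu_t(H)p_t^H$.
> 4. Observe $x_t$ and set $\pi_t(H+t)=\mu_t(H)p_t^H(x_t)/z_t$.

If $z_t=0$ we set $\pi_t=\delta_{\{t\}}$. In all cases,
$$\mu_t(H)\,p_t^H(x_t)=z_t\,\pi_t(H+t).\tag{1}$$

**Pruning.** List the nonempty copies in the support of $\lambda$ by decreasing weight $w_1\ge w_2\ge\cdots$. Let $s_i=1-\sum_{j<i}w_j$. Go down the list, keeping copy $i$ at its weight as long as $w_i>s_i/K$. At the first failure, or at the end of the list, give all remaining mass to $\emptyset$.

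**Sampling.** Draw $H_1,\dots,H_M$ independently from $\lambda$, and return
$$\mu=\frac{qK\,\delta_\emptyset+\sum_{i=1}^M\delta_{H_i}}{qK+M}.$$

Both rules have relatives in Monte Carlo methods. Fearnhead and Clifford [5] retain the heavy particles of a particle filter, and the extra weight on $\emptyset$ is a defensive mixture in the sense of Hesterberg [9].

What we need is a guarantee that holds whatever the future data are. Call a function $h\ge0$ on copies *capped* if $h(H)\le Kh(\emptyset)$ for all $H$. One may think of $h(H)$ as the unknown future value of copy $H$.

**Lemma 2 (Thinning).** *Let $h$ be capped.*

(a) *The distribution $\mu=\mathrm{Prune}(\lambda)$ satisfies $\mu(\emptyset)\ge\lambda(\emptyset)$ and $\mu\langle h\rangle\ge\lambda\langle h\rangle$. Its support has at most $1+K\log(1/\lambda(\emptyset))$ elements.*

(b) *If $h(\emptyset)>0$, then $\mu=\mathrm{Sample}(\lambda)$ satisfies*
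$$\mathbb E\big[(\lambda[h]/\mu[h])^q\big]\le(1+qK/M)^q .$$

*Proof.* See Appendix B.1. ∎

#### 5.2.1 Mixing Schemes

For concrete bounds we use two schemes. Both have $\beta_t(t-1)=1-\alpha$ for $t\ge2$. Let $\mathbb C$ have $m$ cells and $k\ge1$ shifts.

**Uniform Past** [3]. The remaining mass $\alpha$ is spread evenly over $0{:}t-2$. For $\alpha=1/T$ we have $\beta_t(0)\ge T^{-2}$ and $-\log\beta(\mathbb C)\le2k\log T+1$.

**Decaying Past.** In this variant of a scheme from [3], we set $\beta_t(t-n)=\alpha/(2n(n-1))$ for $2\le n<t$. The rest of the mass, at least $\alpha/2$, goes to $0$.

Take $\alpha=k/T$. The rounds without a shift cost at most $k$ in total. A shift costs at most $\log(2/\alpha)+2\log n$, where $n$ is the distance to its predecessor, or $n=1$ if it opens a cell. These $k$ values of $n$ sum to at most $mT$. By concavity,
$$-\log\beta(\mathbb C)\le k+k\log\frac{2T}k+2k\log\frac{mT}k\le3k\log\frac{2mT}k.\tag{2}$$

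**Arbitrary Schemes.** If $\beta_t(0)$ is very small, we may replace $\beta_t$ by $(1-\varepsilon_t)\beta_t+\varepsilon_t\delta_0$, where $\varepsilon_t=\varepsilon/(t(t+1))$. Every partition retains at least a fraction $1-\varepsilon$ of its weight, and now $\log(1/\beta_t(0))\le\log(t(t+1)/\varepsilon)$.

#### 5.2.2 Running Times

Each copy that TPP calls is either untrained or arises from a previously called copy by one training step. A direct implementation stores all past posteriors, so its storage and bookkeeping exceed the number of calls per round by a factor of order $T$, apart from sorting. Appendix A removes this factor for pruning with uniform past.

### 5.3 Loss Bounds

**Theorem 2 (TPP Loss Bounds).** *Fix any learner, any mixing scheme $\beta$ and any $K\ge1$.*

(a) *TPP-Pruning makes at most $1+K\log(1/\beta_t(0))$ calls in round $t$. For all data and predictions, every nonempty $C\subseteq1{:}T$ satisfies $\prod_{t\in C}z_t\ge\beta(C)A_K(C)$. Consequently,*
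$$P(x_{1:T})\ \ge\ \max_{\mathbb C}\beta(\mathbb C)A_K(\mathbb C).$$

(b) *TPP-Sampling makes at most $M+1$ calls per round. Fix data and predictions that do not depend on its samples, and let*
$$S=\sum_{\mathbb C}\beta(\mathbb C)A_K(\mathbb C).$$
*If $S>0$, then*
$$\mathbb E\big[(S/P(x_{1:T}))^q\big]\le(1+qK/M)^{qT}.$$

*If the learner has relearning factor $K$, both parts hold with $A$ in place of $A_K$.*

*Proof.* See Appendix B. The last sentence is Lemma 1(a). ∎

Part (b) yields Theorem 1 for black-box learners.

**Corollary 1.** *Let the learner have relearning factor $K$, and let $\varepsilon,\delta\in(0,1)$.*

(a) *With $q=1$ and $M=\lceil KT/\varepsilon\rceil$, for all fixed data and predictions,*
$$\mathbb E[-\log P(x_{1:T})]\le-\log\sum_{\mathbb C}\beta(\mathbb C)A(\mathbb C)+\varepsilon .$$

(b) *Suppose that $p_t^H$ is a fixed function of $t$, $H$ and $x_{1:t-1}$. Take $q=\lceil(2/\varepsilon)\log(|\mathcal X|^T/\delta)\rceil$ and $M=\lceil2qKT/\varepsilon\rceil$. With probability at least $1-\delta$ over the random seed,*
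$$P(x_{1:T})\ \ge\ e^{-\varepsilon}\sum_{\mathbb C}\beta(\mathbb C)A(\mathbb C)\qquad\text{for all }x_{1:T}\text{ simultaneously.}$$

*Proof.* Both claims are trivial where $S=0$. Part (a) follows from Jensen's inequality. In (b), the moment in Theorem 2(b) is at most $e^{q\varepsilon/2}$. By Markov's inequality, a given sequence violates the bound with probability at most $e^{-q\varepsilon/2}\le\delta|\mathcal X|^{-T}$. Take a union bound. ∎

Theorem 2(a) and Example 4.3 show that a learner's regret need only be paid once per cell.

**Corollary 2.** *Let the learner have regret at most $R\ge0$ to $\mathcal F$ on every subsequence, and run TPP-Pruning with $K=e^R$. For every partition and every choice of predictors $f^C\in\mathcal F$,*
$$-\log P(x_{1:T})\le\sum_{C\in\mathbb C}\sum_{t\in C}-\log f_t^C(x_t)+|\mathbb C|R-\log\beta(\mathbb C).$$

For Bayes with a uniform prior on $n$ experts, $e^R=n$ and this is the MPP bound.

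### 5.4 Recovering EPP

**Theorem 3.** *Without thinning, that is, with $\mu_t=\lambda_t$, Algorithm 1 satisfies $P(x_{1:T})\ge\sum_{\mathbb C}\beta(\mathbb C)A(\mathbb C)$ for every learner. If the learner is a freezing or sleeping EHMM, then $P=P^{\rm EPP}$.*

*Proof.* The inequality is proved at the end of Appendix B.3.

For an EHMM, let $\sigma_t^H$ be the state distribution of copy $H$ in round $t$. Predictions are linear in this distribution, so the algorithm predicts from $\bar\lambda_t=\sum_H\lambda_t(H)\sigma_t^H$.

Conditioning $\sigma_t^H$ on $x_t$ divides by $p_t^H(x_t)$, while step 4 multiplies the weight of $H$ by the same number. Hence $\sum_H\pi_t(H+t)\sigma_{t+1}^{H+t}$ is obtained by conditioning $\bar\lambda_t$ on $x_t$ and applying a transition. Mixing and the idle transitions of sleeping are linear too. So the averaged state distributions start as in EPP and obey its recursion. ∎

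### 5.5 Can We Make Fewer Calls?

Our lower bounds allow a strategy to know $K$, $T$ and $\beta$, to call any copies it likes, and to use unlimited computation. They use the *layered* mixing schemes of Appendix C. These have $\beta_t(0)\ge1/2$, so TPP-Pruning makes at most $1+K\log2$ calls per round on them.

**Theorem 4 (Lower Bounds).** *Fix $c\ge0$ and $0<\theta<\eta\le1$. For each strategy of the kind described below, there are arbitrarily large $T$ for which some $K$, layered scheme, learner with relearning factor $K$, and data satisfy the stated inequality. In (a) and (b), $\mathbb C$ is some partition with $\beta(\mathbb C)A(\mathbb C)>0$.*

(a) *For a randomised strategy with at most $K/10^4$ calls per round,*
$$\mathbb E[-\log P(x_{1:T})]\ge-\log A(\mathbb C)-\log\beta(\mathbb C)+T/2 .$$

(b) *For a randomised strategy with at most $K^\theta T^c$ calls per round,*
$$\mathbb E[-\log P(x_{1:T})]\ge-\log A(\mathbb C)-\tfrac1\eta\log\beta(\mathbb C)+\Omega(T\log T).$$
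*This part also holds for uniform past with any fixed $\alpha\in(0,1)$.*

(c) *For a deterministic strategy with at most $(KT)^c$ calls per round,*
$$-\log P(x_{1:T})\ge-\log\sum_{\mathbb C}\beta(\mathbb C)A(\mathbb C)+\Omega(T\log T).$$

*Proof.* See Appendix C. ∎

By (a), the worst-case number of calls made by pruning on these schemes is optimal up to a constant factor. By (c), Corollary 1 cannot be derandomised with polynomially many calls. Part (b) is matched in the next section.

## 6 Other Loss Functions

Let copy $H$ suffer loss $\ell_t^H\ge0$ in round $t$, and fix $\eta>0$. The proof of Theorem 2 uses only that the numbers $p_t^H(x_t)$ are nonnegative. As in [11, Section 6], we may therefore replace them by $e^{-\eta\ell_t^H}$. Theorem 2 then holds with
$$z_t=\sum_H\mu_t(H)e^{-\eta\ell_t^H},\qquad A(C\mid H)=e^{-\eta L(C\mid H)},$$
where $L(C\mid H)$ is the cumulative loss of copy $H$ when it continues on $C$.

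**Mixability.** If the loss is $\eta$-mixable, the called actions can be combined into one whose loss is at most $-\frac1\eta\log z_t$ [4]. Both parts of Theorem 2 then become loss bounds. We state the first.

**Corollary 3.** *Let the loss be $\eta$-mixable, and suppose that $L(C\mid\emptyset)\le L(C\mid H)+\Delta$ for all $H<C$. With at most $1+e^{\eta\Delta}\log(1/\beta_t(0))$ calls in round $t$, TPP-Pruning has cumulative loss at most*
$$\min_{\mathbb C}\Big\{\sum_{C\in\mathbb C}L(C\mid\emptyset)-\tfrac1\eta\log\beta(\mathbb C)\Big\}.$$

Log loss is $\eta$-mixable for all $\eta\le1$. So $O(K^\eta\log T)$ calls per round suffice for $1/\eta$ times the EPP penalty. By Theorem 4(b), the exponent $\eta$ is optimal for every $\eta\in(0,1]$.

**Mistake Bounds.** Suppose that a binary classifier makes at most $d$ mistakes on any sequence consistent with a member of $\mathcal F$, and that each cell of $\mathbb C$ is such a sequence. Take $\eta=\log2$ and $K=2^d$, and predict by weighted majority [12].

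Every round has $z_t\le1$, and a mistake implies $z_t\le3/4$. Lemma 1(b) with $u_t=1$ and Theorem 2(a) give $\prod_tz_t\ge\beta(\mathbb C)2^{-md}$. With the scheme of (2), the number of mistakes is at most
$$\frac{md\log2+3k\log(2mT/k)}{\log(4/3)},$$
from at most $1+2^d\log(2T/k)$ calls per round.

For comparison, the standard conversion of such a classifier into a finite set of experts [2] produces $\sum_{i\le d}\binom Ti$ of them. Running MPP on that set takes $T^{\Theta(d)}$ work per round for fixed $d$, and its bound has a term of order $md\log(T/d)$ in place of $md$.

## 7 Discussion

**The Size of $K$.** The relearning factor is exponential in the loss caused by a restart, just as the number of weights in MPP is exponential in the regret of Bayes. TPP therefore makes polynomially many calls when that loss is $O(\log T)$. Theorem 4 shows that no black-box method avoids this dependence. It is also consistent with the hardness result in [1], where the regret grows with the dimension.

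If $K$ is unknown, it can be set to what we can afford. Theorem 2 remains valid, with $A_K$ as the reference.

**What Remains Open.** We extend the class of experts in Theorem 1 and leave the partition weights $\beta(\mathbb C)$ unchanged. For a small explicit EHMM, EPP is still preferable, since it gives the summed bound exactly and deterministically. We do not know whether the factor $\log(1/\beta_t(0))$ for pruning is needed, or what the best dependence on $T$ is for sampling.

## 8 Conclusion

The loss bound for evolving past posteriors does not depend on a hidden Markov representation. It extends to any learner that can be copied and whose restarts have bounded cost. The bound for the best partition is attained deterministically, with a number of calls that is linear in the relearning factor. The sum over all partitions is attained by sampling. Both the linear dependence and the randomisation are necessary.

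## A Running Times

For uniform past, we replace the stored posteriors by one pruned pool. Let $\lambda_1=\rho_2=\pi_0$, and for $t\ge2$ put
$$\lambda_t=(1-\alpha)\pi_{t-1}+\alpha\rho_t,\qquad \rho_{t+1}=\mathrm{Prune}\Big(\frac{t-1}t\rho_t+\frac1t\pi_{t-1}\Big).$$
Lemma 2(a) and induction on $t$ give, for every capped $h$ and all $j\le t-2$,
$$\rho_t(\emptyset)\ge\frac1{t-1},\qquad \rho_t\langle h\rangle\ge\frac{\pi_j\langle h\rangle}{t-1}.$$
Hence $\lambda_t(\emptyset)\ge\beta_t(0)$ and $\lambda_t\langle h\rangle\ge\beta_t(j)\pi_j\langle h\rangle$ for all $j<t$. These are the only properties of $\lambda_t$ used in Appendix B.2, so Theorem 2(a) holds unchanged.

Round $t$ needs only $\rho_t$, $\pi_{t-1}$ and $\pi_t$. By Lemma 2(a), each holds at most $1+K\log(t/\alpha)$ copies. Storage and work per round are therefore $O(K\log(T/\alpha))$ copies and learner operations, plus the sorting of that many weights.

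## B Loss Bounds

### B.1 Thinning

*Proof of Lemma 2(a).* Suppose that $r$ nonempty copies are kept. Then $\mu(\emptyset)=s_{r+1}\ge\lambda(\emptyset)$. If $H$ is kept or is empty, then $\lambda(H)h(H)\le\mu(H)h(H)$. If $H$ is dropped, then $\lambda(H)\le w_{r+1}\le s_{r+1}/K$, and so
$$\lambda(H)h(H)\le\frac{\mu(\emptyset)}K\cdot Kh(\emptyset)=\mu(\emptyset)h(\emptyset).$$
This proves $\lambda\langle h\rangle\le\mu\langle h\rangle$.

Each kept copy has $s_{i+1}=s_i-w_i\le(1-1/K)s_i$. Therefore $\lambda(\emptyset)\le s_{r+1}\le e^{-r/K}$, which bounds $r$. ∎

*Proof of Lemma 2(b).* We use a higher-moment form of the familiar exchangeability argument for add-one estimators. Draw $q$ further independent copies from $\lambda$, and put
$$Y_i=\frac{h(H_i)}{Kh(\emptyset)}\in[0,1],\qquad y=\mathbb EY_1,\qquad \Sigma=\sum_{i=1}^{M+q}Y_i .$$
Then
$$\frac{\lambda[h]}{\mu[h]}=\frac{(qK+M)\,y}{q+\sum_{i\le M}Y_i}.$$
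The denominator on the right is at least $\Sigma$. By independence, and with $0/0=0$,
$$\mathbb E\,\frac{y^q}{(q+\sum_{i\le M}Y_i)^q}
=\mathbb E\,\frac{Y_{M+1}\cdots Y_{M+q}}{(q+\sum_{i\le M}Y_i)^q}
\le\mathbb E\,\frac{Y_{M+1}\cdots Y_{M+q}}{\Sigma^q}.$$
The last expectation is the same for every ordered $q$-tuple of distinct indices in the numerator. There are at least $M^q$ such tuples, and their products sum to at most $\Sigma^q$. So the expectation is at most $M^{-q}$. Multiplying by $(qK+M)^q$ gives the claim. ∎

### B.2 Pruning

We first define the future value of a copy. Let $g(\emptyset\mid H)=1$. For $H<C$ with $t=\min C$, let
$$g(C\mid H)=\min\Big\{p_t^H(x_t)\,g(C_{>t}\mid H+t),\ \ K\,p_t^\emptyset(x_t)\,g(C_{>t}\mid\{t\})\Big\}.$$
For $H=\emptyset$ the first term attains the minimum, since $K\ge1$. The second term therefore equals $Kg(C\mid\emptyset)$. It follows that $g(C\mid\cdot)$ is capped. By definition we also have
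$$g(C\mid H)\le p_t^H(x_t)\,g(C_{>t}\mid H+t).\tag{3}$$
At each later round of $C$, the recursion chooses between continuing the current piece and starting a new one at a factor $K$. Unrolling it gives $g(C\mid\emptyset)=A_K(C)$.

*Proof of Theorem 2(a).* The number of calls follows from Lemma 2(a) and $\lambda_t(\emptyset)\ge\beta_t(0)$.

Let $C=\{t_1<\dots<t_n\}$ and $t_0=0$, and define
$$v_i=\pi_{t_i}\big\langle g(C_{>t_i}\mid\cdot)\big\rangle .$$
Then $v_0=A_K(C)$ and $v_n\le1$. Fix $i\ge1$, and put $t=t_i$ and $h=g(C_{\ge t}\mid\cdot)$. Since $C_{>t_{i-1}}=C_{\ge t}$,
$$\beta_t(t_{i-1})\,v_{i-1}\ \le\ \lambda_t\langle h\rangle\ \le\ \mu_t\langle h\rangle\ \le\ z_t\,v_i .$$
The first inequality follows from the definition of $\lambda_t$, the second from Lemma 2(a), and the third from (3) and (1).

Chaining these inequalities gives $\beta(C)A_K(C)\le\prod_{t\in C}z_t$. Now multiply over the cells of a partition. ∎

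### B.3 Sampling

To keep the sum over partitions, we rearrange the induction of [11, Appendix B] into a potential. The point is that the whole sum depends on the thinning in round $t$ through a single capped function.

For $t\in0{:}T$, let $J_t$ be the set of vectors $j=(j_{t+1},\dots,j_T)$ with $j_u\in0{:}u-1$ whose nonzero entries are distinct. Link $u$ to $j_u$ whenever $j_u>t$. Each round has at most one link in each direction, so the links split $t+1{:}T$ into increasing chains. The *source* of a chain $C$ is $s(C)=j_{\min C}\in0{:}t$. Define
$$\Phi_t=\sum_{j\in J_t}\ \prod_{u>t}\beta_u(j_u)\prod_{\text{chains }C\text{ of }j}\pi_{s(C)}\big[g(C\mid\cdot)\big].$$
The members of $J_0$ are exactly the predecessor vectors of partitions. Hence $\Phi_0=S$. Also $\Phi_T=1$.

**Lemma 3.** *For each $t\in1{:}T$ there is a capped function $h_t$, determined by the data, the predictions and $\pi_0,\dots,\pi_{t-1}$, such that*
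$$\Phi_{t-1}\le\lambda_t[h_t]\qquad\text{and}\qquad\mu_t[h_t]\le z_t\Phi_t .$$

*Proof.* Each $j\in J_t$ has at most one chain with source $t$. Call it $D_j$, and let $D_j=\emptyset$ if there is none. Let $c_j$ be the term for $j$ in $\Phi_t$ with the factor for that chain omitted. It involves only $\pi_0,\dots,\pi_{t-1}$, and
$$\Phi_t=\sum_{j\in J_t}c_j\,\pi_t[g(D_j\mid\cdot)].$$
Define
$$h_t(H)=\sum_{j\in J_t}c_j\,g(D_j+t\mid H).$$
This is a nonnegative combination of capped functions, so it is capped. Equations (3) and (1) give $\mu_t[h_t]\le z_t\Phi_t$.

Every member of $J_{t-1}$ has the form $(i,j)$ with $i\in0{:}t-1$ and $j\in J_t$. Its chains and sources are those of $j$, except that $D_j$ is replaced by $D_j+t$ with source $i$. Summing over all pairs $(i,j)$ can only add nonnegative terms, so
$$\Phi_{t-1}\le\sum_{j\in J_t}c_j\sum_{i<t}\beta_t(i)\,\pi_i[g(D_j+t\mid\cdot)]=\lambda_t[h_t].\qquad∎$$

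*Proof of Theorem 2(b).* If $\Phi_{t-1}>0$, then $\lambda_t[h_t]>0$, and so $h_t(\emptyset)>0$ because $h_t$ is capped. Since $\mu_t(\emptyset)>0$, we get $z_t\Phi_t\ge\mu_t[h_t]>0$. Starting from $\Phi_0=S>0$, all these quantities are therefore positive. Lemma 3 now gives
$$\frac S{P(x_{1:T})}=\prod_{t=1}^T\frac{\Phi_{t-1}}{z_t\Phi_t}\le\prod_{t=1}^T\frac{\lambda_t[h_t]}{\mu_t[h_t]}.$$
The data and predictions are fixed, so $\lambda_t$ and $h_t$ are determined by the samples drawn before round $t$. By Lemma 2(b), the $q$th power of the $t$th factor has conditional expectation at most $(1+qK/M)^q$. Take conditional expectations for $t=T,T-1,\dots,1$. ∎

*Proof of the inequality in Theorem 3.* The two inequalities of Lemma 3 use only (1), (3) and $g(\emptyset\mid H)=1$. They therefore also hold with $A(C\mid H)$ in place of $g(C\mid H)$. For $\mu_t=\lambda_t$ they give $\Phi_{t-1}\le z_t\Phi_t$, and hence $\sum_{\mathbb C}\beta(\mathbb C)A(\mathbb C)=\Phi_0\le P(x_{1:T})$. ∎

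## C Lower Bounds

**Layered Schemes.** Fix integers $m,K\ge2$ and $D\ge1$. Let $|\mathcal X|=K$, and let $U$ be the uniform distribution on $\mathcal X$. Divide $T=(D+1)m$ rounds into consecutive layers of $m$ rounds. The first $D$ layers are for *training* and the last is for *testing*.

A *path* consists of one round from each training layer. A partition is *layered* if each cell consists of a path and one test round. There are $(m!)^D$ layered partitions.

The layered scheme has $\beta_t(0)=1$ in the first layer. In later layers it puts mass $1/2$ on $0$ and mass $1/(2m)$ on each round of the preceding layer. Every layered partition has
$$-\log\beta(\mathbb C)=mD\log(2m).\tag{4}$$

**Table Learners.** A table assigns a distribution $F_t(\tau)$ on $\mathcal X$ to each test round $t$ and path $\tau$. In test round $t$, a copy whose last $D$ rounds form a path $\tau$ predicts $F_t(\tau)$. All other predictions are $U$. Each call thus reveals at most one table entry.

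Every table learner has relearning factor $K$. To see this, let copies $H$ and $\emptyset$ continue on $C$. Their predictions agree in training rounds, and once $D$ rounds of $C$ have passed. They also agree after the first test round of $C$, since both then predict $U$. So they can differ only in the first test round of $C$, and only if fewer than $D$ rounds of $C$ precede it. In that case the copy that started untrained gives the outcome probability $1/K$, and the other gives it at most $1$.

**Lemma 4.** *For every randomised strategy with at most $M$ calls per round, there are a table learner, data and a layered partition with $A(\mathbb C)=K^{-mD}$ for which the expected regret $\mathbb E[-\log P(x_{1:T})]+\log A(\mathbb C)$ is at least*
$$\sum_{n=1}^m\max\Big\{\Big(1-\min\Big\{1,\frac M{n^D}\Big\}\Big)\log K,\ \ -\log\Big(\frac1K+\frac M{n^{2D}}\Big)\Big\}.$$

*Proof.* Draw the following uniformly and independently: a layered partition $\mathbb C$, the training outcomes, and symbols $f_t(\tau)\in\mathcal X$. Let $F_t(\tau)=\delta_{f_t(\tau)}$. In test round $t$, set $x_t=f_t(\tau_t)$, where $\tau_t$ is the path in the cell of $t$.

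It suffices to bound the regret averaged over this instance, and for that purpose we may fix the strategy's random seed. The reference loses $\log K$ in each training round and nothing in test rounds. The strategy's expected loss in a training round is at least $\log K$.

Consider the test round $t$ at which $n$ test rounds remain, including $t$. Condition on the training outcomes and on the tables and paths of earlier test rounds. These determine everything the strategy has seen before round $t$. The path $\tau_t$ is then uniform on the $W=n^D$ paths disjoint from the earlier ones, and is independent of $f_t$.

Let $V$ be the set of those $W$ paths whose entries are revealed by the calls in round $t$. Unrevealed entries remain uniform. Given the answers to the calls, $x_t$ therefore has distribution
$$\nu=U+\frac1W\sum_{\tau\in V}\big(\delta_{f_t(\tau)}-U\big).$$
The strategy's expected loss is at least the expected entropy of $\nu$.

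By concavity, that entropy is at least $(1-|V|/W)\log K$. As $|V|\le\min\{M,W\}$, this gives the first bound.

By Jensen's inequality, the entropy is also at least $-\log\|\nu\|_2^2$. Taken in the order in which they are revealed, the terms $\delta_{f_t(\tau)}-U$ are martingale differences of squared norm at most $1$, and there are at most $M$ of them. Hence
$$\mathbb E\|\nu\|_2^2=\frac1K+\mathbb E\|\nu-U\|_2^2\le\frac1K+\frac M{W^2}.$$
A second application of Jensen's inequality gives the second bound. ∎

*Proof of Theorem 4(a).* Take $D=1$ and $K=100m$, so that $T=2m$ and $M\le m/100$. Then
$$\frac1K+\frac M{n^2}\le\Big(\frac mn\Big)^2\frac1{50m}.$$
Since $m^m/m!\le e^m$, Lemma 4 gives regret at least
$$m\log(50m)-2m\ \ge\ m\log(2m)+m .$$
By (4), the right side is $-\log\beta(\mathbb C)+T/2$. ∎

*Proof of Theorem 4(b).* Choose $\gamma\in(\theta,\eta)$. Then choose $D\ge2$ so large that
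$$\frac\theta\gamma+\frac cD<1\qquad\text{and}\qquad\frac{D+1}\eta<\frac D\gamma .$$
Let $K=\lceil m^{D/\gamma}\rceil$ and $m\to\infty$. The first condition gives $M^{1/D}=o(m)$. Moreover,
$$\sum_{n=1}^m\min\{1,M/n^D\}\le\int_0^\infty\min\{1,M/u^D\}\,du\le2M^{1/D}.$$
By Lemma 4, the regret is at least $(1-o(1))(D/\gamma)\,m\log m$.

For the layered scheme, and also for uniform past with fixed $\alpha$, every layered partition has
$$-\log\beta(\mathbb C)\le T\log T+O(T)=(1+o(1))(D+1)\,m\log m .$$
By the second condition on $D$, the regret exceeds $-\frac1\eta\log\beta(\mathbb C)$ by $\Omega(T\log T)$. ∎

*Proof of Theorem 4(c).* Fix an integer $D>2c+1$ and take $K=m$. For large $m$, the strategy makes at most $M\le m^{D-1}/2$ calls per round.

Answer every call with $U$, and let $x_t$ be an outcome to which the strategy gives least probability. Then $P(x_{1:T})\le K^{-T}$. Complete the table by setting $F_t(\tau)=U$ for revealed entries and $F_t(\tau)=\delta_{x_t}$ for all others. Because the strategy is deterministic, it behaves identically on this fixed learner and these data.

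A uniformly random layered partition uses a revealed entry with probability at most $mM/m^D\le1/2$. Every other layered partition has $A(\mathbb C)=K^{m-T}$. Using (4) and $m!\ge(m/e)^m$, we obtain
$$\frac{\sum_{\mathbb C}\beta(\mathbb C)A(\mathbb C)}{P(x_{1:T})}\ \ge\ \frac{(m!)^D}{2\,(2m)^{mD}}\,K^m\ \ge\ \frac12\Big(\frac m{(2e)^D}\Big)^m=e^{\Omega(T\log T)}.\qquad∎$$
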